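# Minimizing maximal regret in the transportation problem with interval costs: $\Sigma_2^p$-hardness below the factor 2 for integer plans

Claude

*Autonomous unpublished manuscript*

**Abstract**

The transportation problem with interval unit costs is studied under the minimax regret criterion. An optimal plan for the midpoint costs is known to be a 2-approximation. It is shown that, for integer plans, approximation within any constant factor below 2 is $\Sigma_2^p$-hard, even if all supplies and demands are 1 or 2 and the costs are polynomially bounded. Hence, unless the polynomial hierarchy collapses, no polynomial algorithm achieves a better constant, even with free access to an exact mixed integer solver. The same hardness holds for all fixed sets of supply and demand values, except when one side has a single value which divides all the others. In that case the compact model known for the assignment problem applies. For divisible goods the decision problem is coNP-complete, and the constant 2 is optimal unless P = NP. Finally, a polynomial time approximation scheme is constructed for every fixed number of suppliers, although the integer problem is $\Sigma_2^p$-complete already for two suppliers.

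**Keywords:** Robust optimization; Transportation problem; Interval data; Polynomial hierarchy; Approximation scheme

## 1 Introduction

In the *transportation problem* a commodity is shipped from suppliers to customers at the least total cost. It is one of the basic network flow models and can be solved in polynomial time [1]. When every supply and demand equals one, it becomes the *assignment problem*.

Suppose that only an interval is known for each unit cost. The *maximal regret* of a plan is the largest amount by which its cost can exceed the optimum, and a robust plan minimizes this quantity [20]. Kasperski and Zieliński [17] proved that the robust assignment problem is NP-hard and gave a compact mixed integer model for it. They also formulated the robust transportation problem and observed that it inherits NP-hardness. This leaves open its exact complexity, whether it has a similar model, and how well it can be approximated.

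The following is known. An optimal solution for the midpoints of the intervals is a 2-approximation [18, 7]. The robust assignment problem is strongly NP-hard [2]. Recently it was shown to be hard to approximate below $4/3$ under the Unique Games Conjecture [19], by a reduction from vertex cover. (The preprint [23] announces the required hardness of vertex cover without the conjecture.) For general linear programs with interval costs [16], evaluating the regret is NP-hard [4], recognizing zero regret is coNP-complete [15], and an approximation lower bound of about 1.029 holds under the same conjecture [19]. For transportation problems, the complexity of recognizing a plan that is optimal in all scenarios is left open in [11, Table 1]. Algorithms for some resource allocation problems are given in [3].

The earlier $\Sigma_2^p$-completeness results for interval regret that we know of [8, 12, 13] concern problems which are NP-hard already with exact costs. Indeed, if a 0–1 problem is polynomially solvable, then its regret version is in NP. We show that this fails as soon as a route can carry two units. The results are as follows.

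- **Main result (Theorem 3).** For integer plans, approximation within $2-\varepsilon$ is $\Sigma_2^p$-hard for every fixed $\varepsilon>0$, even with supplies and demands in $\{1,2\}$. So the complexity jumps from polynomial to $\Sigma_2^p$-hard exactly at the factor 2.
- For divisible goods, no constant below 2 can be achieved in polynomial time unless P = NP (Theorem 4). Recognizing zero regret is coNP-complete, which answers the question from [11] (Theorem 5).
- Assuming NP $\ne$ coNP, we determine the sets of supplies and demands for which a compact mixed integer model exists (Theorem 6).
- For any fixed number of suppliers there is a polynomial time approximation scheme (Theorem 1). The exact integer problem is $\Sigma_2^p$-complete for two suppliers (Theorem 2).

The lower bounds do not apply to the assignment problem itself.

Several ingredients are borrowed. Encoding satisfiability by paths with forbidden pairs goes back to [10]. Codes and dispersers are used to make witnesses robust in [21, 26]. The pruning argument in Theorem 4 follows [5, 22], and Proposition 4 follows the scheme of guessing large items and rounding a basic solution [9]. The main new tools are a transportation instance whose regret reproduces linear maximization over an arbitrary NP set (Proposition 6) and a polynomial family of nearly tight upper bounds on the regret (Proposition 3).

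Section 2 fixes the notation. Section 3 treats a fixed number of suppliers. Section 4, which is independent of Section 3, treats the general problem.

## 2 Problem formulation

There are $m$ suppliers with positive integer supplies $s_i$ and $n$ customers with positive integer demands $d_j$, where $\sum_i s_i=\sum_j d_j=Q$. Every *route* $e=(i,j)$ has a cost interval $[\underline c_e,\overline c_e]$ with integer endpoints. Numbers are written in binary. A *plan* is a nonnegative real matrix $X=[x_{ij}]$ with row sums $s_i$ and column sums $d_j$.

A *scenario* $S$ selects a cost $c^S_e$ from each interval. It is *extreme* if it selects only endpoints. Put $F(X,S)=\sum_e c_e^Sx_e$, and let $F^*(S)$ be the least cost of a plan under $S$. The *maximal regret* of $X$ is
$$Z(X)=\max_S\{F(X,S)-F^*(S)\}.$$
The *robust linear sum transportation problem* (*RLST*) asks for an integer plan minimizing $Z$. Its optimal value is denoted by $\mathrm{OPT}$. In the continuous version, *CRLST*, all plans are allowed. Adding one constant to all costs does not change $Z$, so we may use negative costs or assume nonnegative ones, as convenient.

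Let $\hat c_e$ be the midpoint and $r_e$ half the length of the interval of $e$. For two plans define
$$R(X,Y)=\sum_e\max\{\overline c_e(x_e-y_e),\,\underline c_e(x_e-y_e)\}=\sum_e\big(\hat c_e(x_e-y_e)+r_e|x_e-y_e|\big).\tag{1}$$
Then $Z(X)=\max_Y R(X,Y)$. The maximum is attained at a vertex of the polytope of plans, and vertices are integer. In particular, $Z(X)$ is an integer when $X$ is. The problem Decision-*RLST* is:

INPUT: An instance of *RLST* and an integer $D$.

QUESTION: Does some integer plan $X$ satisfy $Z(X)\le D$?

By (1) it belongs to $\Sigma_2^p$. Decision-*CRLST* is defined in the same way.

We use three standard facts about flows [1].

- **(F1)** A basic plan uses at most $m+n-1$ routes. Hence at most $m-1$ customers are *split*, that is, served by more than one supplier.
- **(F2)** For every plan $X$, an integer plan between $\lfloor X\rfloor$ and $\lceil X\rceil$ can be found in polynomial time.
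- **(F3)** The difference $X-X'$ of two feasible flows can be decomposed in polynomial time into weighted simple cycles whose signs agree with those of $X-X'$. If all its entries are multiples of $1/g$, so are the weights. Subtracting any subset of these weighted cycles from $X$ leaves a feasible flow.

Let $X^0$ be a basic optimal plan for the costs $\hat c$. We recall the argument of [18, 7].

**Proposition 1.** *Every plan $X$ satisfies $\sum_e r_e|x_e-x_e^0|\le Z(X)$ and $Z(X^0)\le 2Z(X)$.*

*Proof.* Since $\sum_e\hat c_e(x_e-x^0_e)\ge0$, the first sum is at most $R(X,X^0)$. For the same reason, $R(X^0,Y)\le R(X,Y)+\sum_e r_e|x_e-x^0_e|$ for all $Y$. $\square$

## 3 The problem with a fixed number of suppliers

### 3.1 An approximation scheme

Fix $m\ge2$ and a rational $\varepsilon\in(0,1/3]$. Assume that all costs lie in $[0,C]$, where $C\ge1$. We write $x_j$ for the $j$th column of $X$.

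Let $B$ be a set of customers. A *pattern* $\pi$ on $B$ selects one endpoint for every route to a customer in $B$. Let $[a^\pi_{ij},b^\pi_{ij}]$ be this single point if $j\in B$, and the original interval otherwise. Call an array $\theta=(\theta_{ik})_{i\ne k}$ *admissible* if some $\lambda\in\mathbb R^m$ satisfies $\lambda_i-\lambda_k\le\theta_{ik}$ for all $i\neq k$.

A *certificate* consists of $B$ and an admissible array $\theta^\pi$ for each pattern on $B$. It defines, for $v\in\mathbb R^m_+$ and for plans $X$,
$$\varphi_j^\pi(v)=\max_i\sum_{k\ne i}v_k\,(b^\pi_{kj}-a^\pi_{ij}+\theta^\pi_{ik})^+,\qquad U(X)=\max_\pi\sum_j\varphi^\pi_j(x_j).\tag{2}$$
Each $\varphi_j^\pi$ is nonnegative, nondecreasing, subadditive and positively homogeneous.

**Proposition 2.** *For every certificate and every plan, $Z(X)\le U(X)$.*

*Proof.* Let $c$ be an extreme scenario attaining $Z(X)$, let $\pi$ be its pattern, and let $\lambda$ witness the admissibility of $\theta^\pi$. Let $i(j)$ minimize $c_{ij}-\lambda_i$. Every plan $Y$ has the same row and column sums as $X$, so
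$$\sum_{k,j}c_{kj}(x_{kj}-y_{kj})=\sum_{k,j}(c_{kj}-\lambda_k)(x_{kj}-y_{kj})\le\sum_j\sum_{k\ne i(j)}x_{kj}(c_{kj}-c_{i(j)j}+\lambda_{i(j)}-\lambda_k).$$
The last expression is at most $\sum_j\varphi_j^\pi(x_j)$. $\square$

Let $l_0$ be the least integer with $(\varepsilon/Q)(1+\varepsilon)^{l_0}\ge3C$. Let $\Theta$ consist of the numbers
$$c'-c''+(\varepsilon/Q)(1+\varepsilon)^l,\qquad l=0,\dots,l_0,$$
where $c'$ and $c''$ are endpoints of cost intervals. A certificate is *small* if $|B|\le m+m/\varepsilon$ and all entries of its arrays belong to $\Theta$. A small certificate has a bounded number of patterns, so the small certificates can be listed in polynomial time.

**Proposition 3.** *For every plan $X$ there is a small certificate with*
$$U(X)\le(1+\varepsilon)(1+2\varepsilon)Z(X)+\varepsilon .$$

*Proof.* Put $\delta_j=\sum_i r_{ij}|x_{ij}-x^0_{ij}|$. Let $B$ consist of the customers split in $X^0$ and those with $\delta_j>\varepsilon Z(X)/m$. By (F1) and Proposition 1, $|B|\le m+m/\varepsilon$. Fix a pattern and omit it from the notation. Define
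$$R_j(v,y)=\sum_k\max\{b_{kj}(v_k-y_k),\,a_{kj}(v_k-y_k)\}.$$
A pattern only narrows the intervals, so $\sum_jR_j(x_j,y_j)\le Z(X)$ for all plans $Y$.

The possible columns of customer $j$ form a simplex with vertices $d_j\mathbf e_1,\dots,d_j\mathbf e_m$. Put
$$t_{ij}=\frac{R_j(x_j,d_j\mathbf e_i)}{d_j}=\frac1{d_j}\sum_{k\ne i}x_{kj}(b_{kj}-a_{ij})\in[-C,C].$$
The linear function $\ell_j(y)=\sum_it_{ij}y_i$ agrees with $R_j(x_j,\cdot)$ at these vertices. If $j\in B$, the two functions agree on the whole simplex, because $R_j(x_j,\cdot)$ is affine.

If $j\notin B$, then $x_j^0$ is a vertex, so $R_j(x^0_j,\cdot)$ is affine on the simplex. By (1), $R_j(x_j,\cdot)$ differs by at most $\delta_j$ from the affine function
$$R_j(x^0_j,\cdot)+\sum_i\hat c_{ij}(x_{ij}-x^0_{ij}).$$
The same bound holds for $\ell_j$ at the vertices, and hence on the simplex. Thus $\ell_j\le R_j(x_j,\cdot)+2\delta_j$ there.

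Let $Y$ be a basic plan maximizing $\sum_j\ell_j(y_j)$, and let $V$ be the maximum. An error arises only for customers outside $B$ that are split in $Y$. By (F1),
$$V\le(1+2\varepsilon)Z(X).\tag{3}$$
Linear programming duality gives $\lambda\in\mathbb R^m$ such that
$$V=\sum_jd_j\max_i(t_{ij}+\lambda_i)-\sum_k\lambda_ks_k=\sum_j\max_i\sum_{k\ne i}x_{kj}(b_{kj}-a_{ij}+\lambda_i-\lambda_k).\tag{4}$$
Every supplier $i$ serves some customer $j$ in $Y$, and complementary slackness gives $t_{ij}+\lambda_i\ge t_{kj}+\lambda_k$. Therefore $|\lambda_i-\lambda_k|\le2C$ for all $i,k$.

We claim that (4) is unchanged when the brackets in its last expression are replaced by their positive parts. Fix $j$, write $a'_k=a_{kj}-\lambda_k$ and $b'_k=b_{kj}-\lambda_k$, and let $i_0$ minimize $b'_k$. All brackets $b'_k-a'_{i_0}$ are nonnegative. If the sum for an index $i$ has a negative bracket, then $a'_{i_0}\le b'_{i_0}<a'_i$. Hence
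$$\sum_{k\ne i}x_{kj}(b'_k-a'_i)^+\le\sum_{k\ne i_0}x_{kj}(b'_k-a'_{i_0}),$$
because the term $k=i_0$ on the left vanishes. This proves the claim.

Finally, let $\theta_{ik}$ be the least element of $\Theta$ which is at least $\lambda_i-\lambda_k$. For any $j$, the bracket $w=b_{kj}-a_{ij}+\lambda_i-\lambda_k$ is at most $3C$. So some $l\in\{0,\dots,l_0\}$ satisfies
$$w\le(\varepsilon/Q)(1+\varepsilon)^l\le(1+\varepsilon)w^++\varepsilon/Q.$$
The element $a_{ij}-b_{kj}+(\varepsilon/Q)(1+\varepsilon)^l$ of $\Theta$ shows that $\theta_{ik}$ exists and that
$$(b_{kj}-a_{ij}+\theta_{ik})^+\le(1+\varepsilon)w^++\varepsilon/Q.$$
Thus $\theta$ is admissible and $\sum_j\varphi_j(x_j)\le(1+\varepsilon)V+\varepsilon$. Now apply (3). $\square$

**Proposition 4.** *Given a small certificate, let $U^*$ be the minimum of $U$ over integer plans. An integer plan with $U(X)\le(1+\varepsilon)^2U^*$ can be found in polynomial time.*

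*Proof.* Let $h$ be the number of patterns, and put $K=\lceil mh(m+h)/\varepsilon\rceil$ and $\omega_j(v)=\max_\pi\varphi_j^\pi(v)$. Let $G$ consist of $0$ and the numbers $\lfloor(1+\varepsilon)^l\rfloor$ for $0\le l\le\lceil\log_{1+\varepsilon}Q\rceil$. A *candidate* for $j$ is a nonnegative integer vector with sum $d_j$ having at most one coordinate outside $G$. There are polynomially many candidates.

Let $X^*$ attain $U^*$. Round each coordinate of $x^*_j$ up to $G$, obtaining $u_j$ with $x_j^*\le u_j\le(1+\varepsilon)x_j^*$. Then
$$\sum_j\varphi_j^\pi(u_j)\le(1+\varepsilon)U^*\quad\text{for all }\pi.\tag{5}$$
Let $J$ consist of the $\min\{K,n\}$ customers with the largest values $\omega_j(u_j)$, and let $\tau$ be the least of these values. If some customer is outside $J$, then (5) gives $\tau\le h(1+\varepsilon)U^*/K$. We try all possibilities for $J$ and $(u_j)_{j\in J}$ and keep the best plan obtained, so we may assume that they are known.

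For $j\in J$ allow the candidates $v\le u_j$. For $j\notin J$ allow those with $\omega_j(v)\le\tau$. Introduce a variable $p_{jv}\ge0$ for each allowed candidate, and solve
$$\begin{array}{ll}
T\to\min&\\
\sum_vp_{jv}=1&\text{for all }j,\\
\sum_{j,v}p_{jv}v_i=s_i&\text{for all }i,\\
\sum_{j\in J}\varphi_j^\pi(u_j)+\sum_{j\notin J}\sum_vp_{jv}\varphi^\pi_j(v)\le T&\text{for all }\pi.
\end{array}$$
Every vertex of $\{v:0\le v\le u_j,\ \sum_iv_i=d_j\}$ is an allowed candidate, and $x_j^*$ is a convex combination of these vertices. By monotonicity and (5), the optimal $T$ is at most $(1+\varepsilon)U^*$.

A basic optimal solution has at most $n+m+h$ positive variables. So at most $m+h$ customers use more than one candidate. Apply (F2) to the plan with columns $\sum_vp_{jv}v$, and call the result $X$.

If $j\in J$, then $x_j\le u_j$. If $j\notin J$ uses one candidate, then $x_j$ equals that candidate. For any other $j$, let $v^i$ be a used candidate with the largest $i$th coordinate. Then $x_j\le v^1+\dots+v^m$, so $\omega_j(x_j)\le m\tau$. These customers add at most $(m+h)m\tau\le\varepsilon(1+\varepsilon)U^*$ to each sum in (2). Hence $U(X)\le(1+\varepsilon)^2U^*$. $\square$

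**Algorithm 1** Approximation scheme for *RLST* with a fixed number of suppliers

```
Require: an instance of RLST and ε
Ensure:  an integer plan X with Z(X) ≤ (1+ε)^6 · OPT
for all small certificates do
    compute an integer plan X by Proposition 4
    record X together with U(X)
end for
return the plan with the least recorded value
```

**Theorem 1.** *For every fixed number of suppliers, RLST and CRLST admit polynomial time approximation schemes.*

*Proof.* By Propositions 2–4, Algorithm 1 runs in polynomial time and returns $X$ with
$$Z(X)\le(1+\varepsilon)^2\big((1+\varepsilon)(1+2\varepsilon)\mathrm{OPT}+\varepsilon\big).$$
If $\mathrm{OPT}=0$, the right side is below 1, so $Z(X)=0$. Otherwise $\mathrm{OPT}\ge1$ and $Z(X)\le(1+\varepsilon)^6\,\mathrm{OPT}$.

For *CRLST*, multiply all supplies and demands by $N=\lceil2Cmn/\varepsilon\rceil$, run Algorithm 1, and divide the result by $N$. This restricts the entries of a plan to multiples of $1/N$. If $Z(X^0)=0$, nothing is lost. Otherwise the continuous optimum is at least $1/2$ by Proposition 1. By (F2), the restriction raises it by at most $Cmn/N\le\varepsilon/2$, and hence by a factor of at most $1+\varepsilon$. $\square$

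### 3.2 The computational complexity for two suppliers

The following problem, GENERALIZED SUBSET SUM, is $\Sigma_2^p$-complete [6, 25].

INPUT: Integer vectors $a,b$ and an integer $t$.

QUESTION: Is there a 0–1 vector $u$ such that $a\cdot u+b\cdot v\ne t$ for all 0–1 vectors $v$?

**Theorem 2.** *Decision-RLST is $\Sigma_2^p$-complete for $m=2$.*

*Proof.* In terms of vectors $\sigma,\tau$ with entries $\pm1$, the equation reads $a_0+a\cdot\sigma+b\cdot\tau=0$, where $a_0=\sum a_i+\sum b_j-2t$. Since all signs can be reversed at once, we may append $a_0$ to $a$ and give it a sign as well. We may also take absolute values and delete the zero entries of $b$. So we are given $a_1,\dots,a_k\ge0$, with $k\ge1$, and $b_1,\dots,b_l>0$. Call $(\sigma,\tau)$ *balanced* if $a\cdot\sigma+b\cdot\tau=0$. The question is whether some $\sigma$ belongs to no balanced pair.

Create the following customers.

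| Customer | Demand | Cost from supplier 1 |
|---|---|---|
| one for each $a_i$ | $2(k+1)a_i+1$ | $[-1,1]$ |
| one for each $b_j$ | $2(k+1)b_j$ | $[-2k^2,2k^2]$ |
| one additional | $k$ | $0$ |

All costs from supplier 2 are zero. The total demand is even, and each supplier holds half of it.

Describe a plan by the numbers $\xi_j=x_{1j}-d_j/2$ for the first $k+l$ customers, and write $\xi=(\xi',\xi'')$ according to the two types. The constraints are $|\xi_j|\le d_j/2$ and $|\sum_j\xi_j|\le k/2$. The plan is integer exactly when $\xi'\in(\mathbb Z+\frac12)^k$ and $\xi''\in\mathbb Z^l$. By (1), $R(\xi,\eta)=\sum_jr_j|\xi_j-\eta_j|$.

The *corner* with signs $(\sigma,\tau)$ is the vector $\eta$ with these signs and with $|\eta_j|=d_j/2$. Its coordinates sum to $(k+1)(a\cdot\sigma+b\cdot\tau)+\frac12\sum_i\sigma_i$. So it is a plan if and only if $(\sigma,\tau)$ is balanced. With $\Delta=\sum_jr_jd_j/2$, it satisfies
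$$R(\xi,\eta)=\Delta-\sigma\cdot\xi'-2k^2\,\tau\cdot\xi''.\tag{6}$$
Set $D=\Delta+k/2-1$, which is an integer.

$\Longrightarrow$ Suppose that $\sigma$ belongs to no balanced pair. Take $\xi=(-\sigma/2,0)$. Then $R(\xi,\eta)\le\Delta+k/2$, and equality requires $\eta$ to be a corner whose first signs are $\sigma$. No such corner is a plan, so $Z(\xi)\le D$.

$\Longleftarrow$ Suppose that an integer plan has $Z(\xi)\le D$, and yet every $\sigma$ belongs to a balanced pair. Apply (6) to that pair and to its negative. It follows that every sum $\sigma\cdot\xi'$ is at distance less than $k/2$ from $2k^2\mathbb Z$.

Changing the $i$th sign changes the sum by $\pm2\xi'_i$. Hence $\xi'_i\in k^2\mathbb Z+\delta_i$ with $|\delta_i|<k/2$. Also $|\delta_i|\ge1/2$, since $\xi'_i\in\mathbb Z+\frac12$. Choose $\sigma_i=\operatorname{sign}\delta_i$. Then $\sigma\cdot\xi'$ is congruent modulo $k^2$ to $\sum_i|\delta_i|\in[k/2,k^2/2)$. Its distance from $k^2\mathbb Z$ is therefore at least $k/2$, a contradiction. $\square$

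## 4 The problem with an unbounded number of suppliers

Fix finite nonempty sets $\mathcal S,\mathcal D$ of positive integers, and let $g$ be the greatest common divisor of all their elements. We write *RLST*$(\mathcal S,\mathcal D)$ for the problem with supplies in $\mathcal S$ and demands in $\mathcal D$, and likewise for *CRLST*. Call the pair $(\mathcal S,\mathcal D)$ *simple* if $\mathcal S=\{g\}$ or $\mathcal D=\{g\}$. The main example of a pair that is not simple is $\mathcal S=\mathcal D=\{1,2\}$, for which $g=1$.

### 4.1 The computational complexity of *RLST*

It is easier to build the instances as circulation problems. A *network* is a directed graph without loops, possibly with parallel arcs, with an integer cost interval on each arc. Every arc is a *unit* arc ($0\le x_e\le1$), a *two-way* arc ($-1\le x_e\le1$) or a *fixed* arc ($x_e=1$). A *circulation* satisfies these bounds and conserves flow at every node. We define $R$ and $Z$ as before. Again $Z(x)$ is the maximum of $R(x,y)$ over integer circulations $y$.

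**Proposition 5.** *Suppose that $(\mathcal S,\mathcal D)$ is not simple. From a network that has a circulation one can construct, in polynomial time, an instance of RLST$(\mathcal S,\mathcal D)$ such that:*

1. *every integer circulation $x$ yields an integer plan $X$ with $Z(X)=gZ(x)$;*
2. *every plan $X$ yields a circulation $x$ with $gZ(x)\le Z(X)$, and $gx$ is integer if $X$ is.*

*Both conversions take polynomial time. The costs are bounded by a polynomial in the size and the largest absolute cost of the network.*

*Proof.* Shift the flow on each two-way arc by one, so that its bounds become $0$ and $2$, and add an opposite fixed arc of cost zero. Regrets depend only on differences of flows, so they do not change.

For each arc $e$, with upper bound $u_e\in\{1,2\}$, create a supplier $e^+$ and a customer $e^-$, both of size $gu_e$. We *permit* the route $(e^+,f^-)$, at cost zero, whenever the head of $e$ is the tail of $f$. If $e$ is not fixed, we also permit $(e^+,e^-)$, with the interval $[-\overline c_e,-\underline c_e]$.

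For a plan on permitted routes, put $x_e=u_e-X_{e^+e^-}/g$. Then $e^+$ sends $gx_e$ to customers other than $e^-$, and $e^-$ receives $gx_e$ from suppliers other than $e^+$. Summing at a node shows that $x$ is a circulation. Conversely, every circulation arises in this way, by distributing the inflow of each node among its outgoing arcs. An integer circulation arises from an integer plan. In corresponding scenarios, the cost of the plan is $g$ times the cost of $x$ plus a term independent of $x$.

Next we adjust the sizes. Since the pair is not simple, there are $s\in\mathcal S$ and $d\in\mathcal D$ with $s,d\ge2g$. Raise all supplies to $s$ and all demands to $d$. Suppose that the supply of $v$ has been raised by $\delta>0$. Add a private group of suppliers and customers, with sizes in $\mathcal S$ and $\mathcal D$, whose total demand exceeds its total supply by $\delta$. Such a group, of constant size, exists because the additive monoid generated by $\mathcal D$ and $-\mathcal S$ contains numbers of both signs and so equals $g\mathbb Z$. Permit, at cost zero, all routes from $v$ and the group's suppliers to the group's customers. Then $v$ must send exactly $\delta$ to the group. Treat the customers symmetrically.

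Finally, give each remaining route a fixed cost larger than $(m+n)C$, where $C$ bounds the absolute costs of the permitted routes. Let $\hat X$ be an integer plan on permitted routes. Given any plan $X$, apply (F3) to $X-\hat X$ and subtract from $X$ all cycles containing a route that is not permitted. Each of them has positive cost in every scenario. We obtain a plan on permitted routes which is never more expensive than $X$ and is integer if $X$ is. So the remaining routes do not affect $F^*$, and both assertions follow. $\square$

Let $\Phi$ be a formula in conjunctive normal form. Its variables are $z_{ia}$, for $1\le i\le k$ and $1\le a\le q$, and possibly others. A *profile* is a nonnegative array $p=(p_{ia})$ with $\sum_ap_{ia}=1$ for each $i$. Define
$$f(p)=\max\Big\{\sum_{i,a}p_{ia}z_{ia}\;:\;z\text{ extends to a satisfying assignment of }\Phi\Big\},$$
with $f(p)=0$ if $\Phi$ is unsatisfiable. The next proposition shows that the maximal regret can reproduce $k+f(p)$, up to scaling and a small relative error.

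**Proposition 6.** *Suppose that $(\mathcal S,\mathcal D)$ is not simple. Given $\Phi$ and an integer $L\ge2$, one can construct an instance of RLST$(\mathcal S,\mathcal D)$ such that:*

1. *for every 0–1 profile $p$ there is an integer plan $X$ with $Z(X)\le g(L+1)(k+f(p))$;*
2. *from every plan $X$ one can compute in polynomial time a profile $p$ with $Z(X)\ge g(L-1)(k+f(p))$, and $gp$ is integer if $X$ is.*

*The construction time and the costs are polynomial in $k$, $q$, $L$ and the length of $\Phi$.*

*Proof.* We build a network in three steps. Unless stated otherwise, arcs are unit arcs of cost zero.

**Step 1: selectors and the ring.** The $i$th *selector* has nodes $o_i,o'_i$, a fixed arc $(o'_i,o_i)$ and a *shortcut* $(o_i,o'_i)$. For each $a$ it also has a path from $o_i$ to $o'_i$ with $2L+1$ arcs and new interior nodes, called *row* $(i,a)$. The $L$ arcs in even positions of a row are its *cells*. Every cell has the cost interval $[0,1]$.

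The *ring* has one stage for each clause, followed by one stage for each pair $(i,a)$ in lexicographic order. Its nodes are $v_0,\dots,v_T$, and stage $t$ leads from $v_{t-1}$ to $v_t$.

- A clause stage has, for each literal of the clause, $L$ parallel arcs $(v_{t-1},v_t)$ labelled with that literal.
- Stage $(i,a)$ has $L$ parallel arcs $(v_{t-1},v_t)$ labelled $z_{ia}$. For each cell $(u,u')$ of row $(i,a)$, it also has the arcs $(v_{t-1},u)$ and $(u',v_t)$.
- There are $L$ parallel *return arcs* $(v_T,v_0)$, each of cost $-k$.

Call this network $N_1$. An integer circulation in $N_1$ is *consistent* if no two arcs with complementary labels both carry flow. For a profile $p$, let $x^p$ send $p_{ia}$ along row $(i,a)$, one unit along each fixed arc, and nothing elsewhere.

**Property 1.** *The maximum of $R(x^p,y)$ over consistent $y$ lies between $L(k+f(p))$ and $L(k+f(p))+k$.*

Let $y$ be consistent. Let $W\le L$ be its total flow on the return arcs, and let $E_{ia}$ be the number of cells of row $(i,a)$ that it leaves empty. By (1),
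$$R(x^p,y)=kW+\sum_{i,a}p_{ia}E_{ia}.\tag{7}$$
If $W=0$, this is at most $kL$. Suppose that $W\ge1$. Make a variable true exactly when an arc labelled with its positive literal carries flow. Every clause stage carries $W$ units, so by consistency this assignment satisfies $\Phi$.

Suppose that $z_{ia}=0$, and let $t$ be the number of stage $(i,a)$. Consider the node set consisting of

- $v_0,\dots,v_{t-1}$ and $o_i'$;
- all nodes of the selectors $i'<i$;
- the interior nodes of the rows $(i,a')$ with $a'<a$;
- the tails of the cells of row $(i,a)$.

At least $W$ units enter this set, through the return arcs. The only arcs leaving it are the cells of row $(i,a)$, the fixed arc $(o'_i,o_i)$, and the labelled arcs of stage $t$. The labelled arcs are empty, so at least $W-1$ cells carry flow.

Thus $E_{ia}\le L-(W-1)(1-z_{ia})$ for all $i,a$, and (7) gives
$$R(x^p,y)\le kW+kL-(W-1)(k-p\cdot z)=kL+k+(W-1)\,p\cdot z\le L(k+f(p))+k.$$

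For the lower bound, send the unit of each selector along its shortcut. This gives the value $kL$. If $\Phi$ is satisfiable, take an assignment attaining $f(p)$ and also send $L$ units around the ring. In each clause stage use the arcs of one true literal. In stage $(i,a)$ use the labelled arcs if $z_{ia}=1$, and the cells otherwise. This circulation is consistent, and (7) equals $kL+Lf(p)$. Property 1 is proved.

**Step 2: switches.** We now enforce consistency by means of interval costs. Put $M=2kL+1$. For every pair of arcs with complementary labels, create a *switch*: two new nodes $\alpha,\beta$ and a two-way arc $(\alpha,\beta)$ with the interval $[-M,M]$.

Replace each labelled arc by a chain that leads from its tail to its head and crosses all of its switches in some order. A chain with a positive label enters each switch at $\alpha$ and leaves at $\beta$. A chain with a negative label enters at $\beta$ and leaves at $\alpha$. The connections are made by new unit arcs, called *links*. A link entering a switch has cost $M$, and the last link of a chain has cost zero.

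Call this network $N_2$. Each consistent circulation of $N_1$ has an image in $N_2$, obtained by sending the flow of each labelled arc along its chain. We extend $x^p$ by zero to links and switches.

**Property 2.** *Let $x$ vanish on all links and switches, and let $y$ be an integer circulation in $N_2$. Links and switches together contribute $0$ to $R(x,y)$ if $y$ is the image of a consistent circulation, and at most $-M$ otherwise.*

Consider one switch, and let $y_\alpha,y_\beta\in\{0,1\}$ be the flows on the links entering $\alpha$ and $\beta$. The switch and these two links contribute
$$M\big(|y_{\alpha\beta}|-y_\alpha-y_\beta\big).$$
Conservation gives $-y_\beta\le y_{\alpha\beta}\le y_\alpha$, so the contribution is a nonpositive multiple of $M$. It is zero in exactly two cases. Either nothing enters, and then nothing leaves. Or exactly one unit enters, crosses the switch, and leaves along the chain on which it came.

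So all contributions vanish exactly when the flow is constant along the links of each chain and no switch is used by both of its chains. This proves Property 2.

All other arcs contribute at most $2kL<M$ to $R(x^p,y)$. Hence Properties 1 and 2 show that, in $N_2$,
$$L(k+f(p))\le Z(x^p)\le L(k+f(p))+k\le(L+1)(k+f(p)).\tag{8}$$

**Step 3: guards.** Call an arc *guarded* unless it is fixed, belongs to a row, or is the arc of a switch. All guarded arcs are unit arcs. By conservation, the circulations vanishing on them are exactly the circulations $x^p$.

Let $A$ be the number of arcs. Obtain $N_3$ from $N_2$ by raising the upper cost of each guarded arc to $H=(L+1)MA$, keeping its lower cost. From now on $Z$ refers to $N_3$ and $Z_2$ to $N_2$. Clearly $Z_2\le Z$. On a guarded arc we have $x^p_e-y_e\le0$, so its upper cost plays no part in $R(x^p,y)$. Thus $Z(x^p)=Z_2(x^p)$, and (8) still holds.

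**Property 3.** *From any circulation $x$ one can compute a profile $p$ with $Z(x^p)\le(1+1/L)Z(x)$. If $gx$ is integer, so is $gp$.*

Fix a 0–1 profile $\hat p$. Apply (F3) to $x-x^{\hat p}$ and subtract from $x$ all cycles containing a guarded arc. The result is some $x^p$, with the required integrality.

Let $\gamma$ be the total weight of the subtracted cycles. They traverse guarded arcs only forward, and every cost in $N_2$ has absolute value at most $M$. Comparing $x$ with $x^p$ under the upper costs gives
$$Z(x)\ge(H-MA)\gamma=LMA\gamma.$$
Also $\sum_e|x_e-x^p_e|\le A\gamma$. Therefore
$$Z(x^p)=Z_2(x^p)\le Z_2(x)+MA\gamma\le(1+1/L)Z(x),$$
which proves Property 3.

Now apply Proposition 5 to $N_3$. The first assertion follows from (8). The second follows from (8), Property 3 and the inequality $L/(1+1/L)\ge L-1$. $\square$

We need the list decoding theorem of Guruswami and Sudan [14] in the following form (see [24] for the root-finding step).

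> Let $q$ be a prime, $\nu\ge1$, $z\subseteq\mathbb F_q^2$ and $t>\sqrt{\nu|z|}$. All polynomials of degree less than $\nu$ whose graphs contain at least $t$ points of $z$ can be listed in deterministic time polynomial in $q$ and $\nu$.

**Theorem 3.** *Suppose that $(\mathcal S,\mathcal D)$ is not simple, for example $\mathcal S=\mathcal D=\{1,2\}$, and fix $\varepsilon\in(0,1)$. Given an instance of RLST$(\mathcal S,\mathcal D)$ with polynomially bounded costs and a positive integer $D$, it is $\Sigma_2^p$-hard to distinguish $\mathrm{OPT}\le D$ from $\mathrm{OPT}>(2-\varepsilon)D$. In particular, Decision-RLST$(\mathcal S,\mathcal D)$ is $\Sigma_2^p$-complete.*

*Proof.* We reduce from the standard $\Sigma_2^p$-complete problem of deciding whether $\exists u\in\{0,1\}^\nu\ \forall v\ \psi(u,v)$, where $\psi$ is a Boolean formula.

Choose a constant $L$ with $2(L-1)>(2-\varepsilon)(L+3)$. Let $q$ be the least prime larger than $g\nu L^2$, so that $q=O(\nu)$. Put $k=q$ and let both indices $i,a$ range over $\mathbb F_q$. A 0–1 array $z$ is then a subset of $\mathbb F_q^2$.

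For $u\in\{0,1\}^\nu$, let $P_u$ be the polynomial over $\mathbb F_q$ of degree less than $\nu$ with coefficient vector $u$. Say that $u$ is *close* to $z$ if the graph of $P_u$ contains at least $q/L$ points of $z$. Call $z$ *refutable* if $|z|\le gq$ and, for every $u$ close to $z$, some $v$ makes $\psi(u,v)$ false.

Since $q/L>\sqrt{\nu gq}$, all vectors close to a set of at most $gq$ points can be listed in polynomial time. Refutability can therefore be verified in polynomial time, given one $v$ for each listed $u$. By the Cook–Levin construction we obtain, in polynomial time, a formula $\Phi$ such that $z$ extends to a satisfying assignment exactly when $z$ is refutable. Apply Proposition 6 and set $D=gq(L+3)$.

Suppose that some $u$ satisfies $\psi(u,v)$ for all $v$. Let $p$ be the 0–1 profile given by the graph of $P_u$. The vector $u$ is close to no refutable set, so $f(p)\le q/L$. Hence
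$$\mathrm{OPT}\le g(L+1)(q+q/L)\le D.$$

Suppose that there is no such $u$. Then every set of at most $gq$ points is refutable. Let $X$ be any integer plan and $p$ the profile computed from it. The entries of $p$ are multiples of $1/g$, so its support has at most $gq$ points. Taking this support as $z$ gives $f(p)=q$. Thus
$$Z(X)\ge2gq(L-1)>(2-\varepsilon)D.\qquad\square$$

**Corollary 1.** *Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no polynomial time algorithm with an NP oracle finds integer plans within a constant factor less than 2 of the optimum, even for supplies and demands in $\{1,2\}$.*

*Proof.* By (1), the maximal regret of the returned plan can be computed by binary search with the oracle. This would distinguish the two cases of Theorem 3. $\square$

Mixed integer linear programs can be solved in polynomial time with an NP oracle. So the corollary covers every polynomial algorithm which may call an exact mixed integer solver. By Proposition 1, the factor 2 needs only one ordinary transportation problem.

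### 4.2 Divisible goods and plans with zero regret

**Theorem 4.** *Suppose that $(\mathcal S,\mathcal D)$ is not simple. Then Decision-CRLST$(\mathcal S,\mathcal D)$ is coNP-complete. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm finds plans for this problem within a constant factor less than 2 of the optimum.*

*Proof.* The condition $Z(X)\le D$ is the finite system of linear inequalities $F(X,S)-F(Y,S)\le D$, where $S$ is extreme and $Y$ is an integer plan. If no plan satisfies them all, then by Helly's theorem some $mn+1$ or fewer of them already exclude every plan. This can be checked by linear programming, so the problem is in coNP.

For hardness, apply Proposition 6 with $k=q=1$ and $L=4$ to a formula in which $z_{11}$ does not occur. The optimum is at most $5g$ if the formula is unsatisfiable, and at least $6g$ otherwise.

Now suppose that a $(2-\varepsilon)$-approximation algorithm exists. It need not report the regret of its plan. Choose constants $q,L\ge2$ with
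$$(2-\varepsilon)(L+1)<(2-1/q)(L-1).$$
Given formulas $\phi_1,\dots,\phi_q$, put $k=1$. Using auxiliary variables, let $\Phi$ express that, for some $a$, we have $z_{1a}=0$ and $\phi_a$ is satisfied. Run the algorithm on the instance from Proposition 6 and compute the profile $p$ of its plan.

If $\phi_b$ is the only satisfiable formula, then $f(p')=1-p'_{1b}$ for all profiles $p'$. The optimum is then at most $g(L+1)$, so
$$(L-1)(2-p_{1b})\le(2-\varepsilon)(L+1).$$
It follows that $p_{1b}>1/q$. Consequently, deleting a formula with the least $p_{1a}$ never deletes the only satisfiable one.

To decide satisfiability, keep a list of fewer than $q$ restrictions of the input formula. Substitute both values of the next variable into every member. Then apply the deletion rule to groups of $q$ members until fewer than $q$ remain. The list contains a satisfiable member exactly when the input is satisfiable. Once all variables are fixed, this can be checked directly. Hence $\mathrm P=\mathrm{NP}$. $\square$

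**Theorem 5.** *Suppose that $(\mathcal S,\mathcal D)$ is not simple. Deciding whether a given integer plan of RLST$(\mathcal S,\mathcal D)$ is optimal in all scenarios is coNP-complete.*

*Proof.* An integer plan $Y$ with $R(X,Y)>0$ certifies a negative answer. For hardness, take a formula with at least one clause. Build only the clause stages of the ring, with $L=1$ and a return arc of cost $-1$, and add switches with $M=2$. A consistent circulation can use the return arc exactly when the formula is satisfiable. By Property 2, the zero circulation has maximal regret 1 in that case and 0 otherwise. Apply the first assertion of Proposition 5. $\square$

Exact and balanced supplies and demands are a special case of the model in [11]. So the test of strong optimality of a solution, left open there, is coNP-hard.

### 4.3 The existence of a mixed integer model

By a *compact model* we mean a mixed integer linear minimization program, constructible in polynomial time, whose optimal value is $\mathrm{OPT}$.

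**Theorem 6.** *If $(\mathcal S,\mathcal D)$ is simple, then RLST$(\mathcal S,\mathcal D)$ has a compact model and CRLST$(\mathcal S,\mathcal D)$ is polynomially solvable. Otherwise there is no compact model, unless $\mathrm{NP}=\mathrm{coNP}$.*

*Proof.* For a simple pair we repeat the dualization used for assignments in [17]. All plans satisfy $0\le x_e\le g$, and every vertex has the form $gY$ with $Y$ a 0–1 matrix. By (1),
$$R(X,gY)=\sum_e\overline c_ex_e-\sum_ey_e\big(\overline c_ex_e+\underline c_e(g-x_e)\big).$$
Minimizing the last sum is a transportation problem with supplies $s_i/g$ and demands $d_j/g$. Its dual leads to the model
$$\begin{array}{ll}
\sum_{i,j}\overline c_{ij}x_{ij}-\frac1g\big(\sum_is_i\alpha_i+\sum_jd_j\beta_j\big)\to\min&\\[2pt]
\alpha_i+\beta_j\le\overline c_{ij}x_{ij}+\underline c_{ij}(g-x_{ij})&\text{for all }i,j,\\[2pt]
X\text{ is an integer plan},\quad\alpha\in\mathbb R^m,\ \beta\in\mathbb R^n.&
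\end{array}$$
The derivation did not use the integrality of $X$, so the linear relaxation solves *CRLST*.

If the pair is not simple, a compact model would put the decision problem in NP. By Theorem 3 this gives $\Sigma_2^p=\mathrm{NP}$, and hence $\mathrm{NP}=\mathrm{coNP}$. $\square$

## 5 Conclusions

We have determined the complexity and the constant approximation threshold of the minimax regret transportation problem. For integer plans, the midpoint scenario gives the factor 2 in polynomial time, while every smaller constant is $\Sigma_2^p$-hard, already with supplies and demands in $\{1,2\}$. For divisible goods the threshold is also 2, unless P = NP. These lower bounds carry over to minimum cost flows, of which transportation is a special case.

With a fixed number of suppliers, every factor above 1 can be achieved in polynomial time. The exponent in the running time of Algorithm 1 is $2^{O(m^2/\varepsilon)}$, so the scheme is of theoretical interest only. It remains open whether a fully polynomial scheme exists, even for two suppliers.
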